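# Signal recovery with coherent tight frames: a weaker isometry condition and a smaller error term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a real tight frame with $DD^*=I$, and let $y=Af+z$. The D-RIP estimates for $l_1$-analysis bound the recovery error by the $l_1$ tail of $D^*f$. We give a convex program for which $D^*f$ may be replaced by any $x$ with $Dx=f$, at the price of the Euclidean norm of the $\lceil tk\rceil$ largest entries of $x-D^*f$. The program uses $k$, $t$ and an isometry bound $\delta$, but not the noise level. Its error bound is never larger than that of Wu and Li and can be smaller by an unbounded factor. We assume only that $|\|ADv\|_2^2-\|Dv\|_2^2|\le\delta\|v\|_2^2$ for $\lceil tk\rceil$-sparse $v$, which is weaker than the D-RIP. Here either $t>1$ and $\delta<\sqrt{(t-1)/t}$, or $t<4/3$, $tk\ge2$ is an integer and $\delta<t/(4-t)$. For Gaussian matrices we deduce an $l_2/l_2$ estimate that holds with high probability for each fixed signal. For isotropic random rows incoherent with $D$ we deduce a sampling bound that involves neither the localisation factor nor the size of the frame.

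2020 *Mathematics subject classification*: primary 94A12.

*Keywords and phrases*: compressed sensing, tight frames, $l_1$-analysis, restricted isometry property, instance optimality.

## 1. Introduction

The task in compressed sensing is to reconstruct $f\in\mathbb R^n$ from
$$y=Af+z,$$
where $A\in\mathbb R^{m\times n}$ has few rows and $z$ is noise. For signals that are nearly $k$-sparse in the standard basis, the sharp conditions on the restricted isometry constant (RIC) for $l_1$-minimisation are known. They are $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$, due to Cai and Zhang [5], and $\delta_{tk}<t/(4-t)$ for $t<4/3$ and integer $tk\ge 2$, due to Zhang and Li [19]. R. Y. Zhang [20] recently obtained the same thresholds for the LASSO.

Redundant systems often represent signals better than bases do. A matrix $D\in\mathbb R^{n\times d}$ with columns $g_1,\dots,g_d$ is a *tight frame* if $DD^*=I$. To allow arbitrarily correlated columns, Candès *et al.* [6] studied the $l_1$-analysis program
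$$\hat f\in\operatorname*{argmin}_{g\in\mathbb R^n}\|D^*g\|_1\quad\text{subject to }\|Ag-y\|_2\le\epsilon. \tag{1.1}$$
Write $\Sigma_s$ for the set of $s$-sparse vectors, $v_{[k]}$ for a vector that retains $k$ entries of $v$ of largest magnitude, and $\sigma_k(v)=\|v-v_{[k]}\|_1$.

**Definition 1.1.** The D-RIP constant $\delta_s$ of $A$ is the least $\delta$ such that
$$\big|\|ADv\|_2^2-\|Dv\|_2^2\big|\le\delta\|Dv\|_2^2\quad\text{for all }v\in\Sigma_s .$$

It was proved in [6] that $\delta_{2k}<0.08$ and $\|z\|_2\le\epsilon$ imply
$$\|\hat f-f\|_2\le C\epsilon+C'\frac{\sigma_k(D^*f)}{\sqrt k}. \tag{1.2}$$
Later sufficient conditions include $\delta_{2k}<2/3$ in Baker [3], and $\delta_k<1/3$ or $\delta_{2k}<1/\sqrt2$ in Zhang and Li [18]. Wu and Li [16, Theorem 3.1] gave (1.2) with explicit constants for $\delta_{tk}<\sqrt{(t-1)/t}$ and $t>1$. Huang *et al.* [8] treated $\delta_{tk}<t/(4-t)$ for $t<4/3$.

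Since $D=I$ is a tight frame, the sharp thresholds cannot be raised for (1.1) over all frames and sparsities. Two other features of these results can be improved.

The first is the term $\sigma_k(D^*f)$. For a frame in general position, $D^*f$ has at least $d-n+1$ nonzero entries unless $f=0$ (see [13]). Even when most of them are tiny, their sum may be large.

The second is the hypothesis, which asks for relative accuracy on $Dv$ however much cancellation occurs in it. If $s\ge n$, then $\delta_s<1$ forces $m\ge n$. For structured random matrices, the number of rows required by Krahmer, Needell and Ward [10] grows with the square of the *localisation factor*
$$\sup\{\|D^*Dv\|_1/\sqrt s:\ v\in\Sigma_s,\ \|Dv\|_2=1\}.$$
This factor is still present in the recent work [1]. We measure the distortion against the coefficients instead.

**Definition 1.2.** The *absolute* D-RIP constant $\alpha_s$ of $A$ is the least $\alpha$ such that
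$$\big|\|ADv\|_2^2-\|Dv\|_2^2\big|\le\alpha\|v\|_2^2\quad\text{for all }v\in\Sigma_s .$$

As $\|Dv\|_2\le\|v\|_2$, we always have $\alpha_s\le\delta_s$.

Our aim is to improve both features together. Theorem 3.1 assumes the above thresholds only for $\alpha_s$, where $s=\lceil tk\rceil$. It gives a convex program, depending on $k$, $t$ and a bound for $\alpha_s$, whose output satisfies
$$\|f^\sharp-f\|_2\le C\|z\|_2+C'\inf_{Dx=f}\Big\{\frac{\sigma_k(x)}{\sqrt k}+\|(x-D^*f)_{[s]}\|_2\Big\}. \tag{1.3}$$
The choice $x=D^*f$ returns (1.2), with constants no larger than those of [16]. We show that (1.1) does not satisfy (1.3) in general. We also show that, under our hypothesis, no decoder can dispense with the last term for all frames. Two corollaries treat random matrices.

Several ingredients come from earlier work. Penalising $(I-D^*D)x$ is the idea of the balanced model in frame-based image restoration [15]. Noise-blind recovery through an unsquared residual appears in [9, 14], and the residual $D^*A^*(y-Ag)$ is that of the analysis Dantzig selector [12]. Our basic inequality combines the polytope method of [5] with an orthogonality estimate of Andersson and Strömberg [2]. To our knowledge, the estimate (1.3), its validity under a bound on $\alpha_s$ alone, and the two corollaries are new.

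Section 2 contains the lemmas. Section 3 contains the main theorem, its consequences and the two lower bounds.

We use the following notation. For an index set $T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. We put $\|v\|_{(s)}=\|v_{[s]}\|_2$, which is a norm. Throughout, $D$ is a tight frame, $1\le k\le d$, and
$$Q=I-D^*D,\qquad G=D^*A^*AD+Q .$$
Thus $Q$ is the orthogonal projection onto $\ker D$, and $QD^*=0$.

## 2. Some useful lemmas

We start from the sparse decomposition of a polytope (see [5, Lemma 1.1] and [17]).

**Lemma 2.1.** *Let $j\ge0$ be an integer, and suppose that $\|v\|_\infty\le\lambda$ and $\|v\|_1\le j\lambda$. Then $v$ is a convex combination of $j$-sparse vectors $v_i$ with $\operatorname{supp}v_i\subset\operatorname{supp}v$, $\|v_i\|_1=\|v\|_1$ and $\|v_i\|_\infty\le\lambda$.*

The next lemma is a form of Naimark's dilation.

**Lemma 2.2.** *The stacked matrix $B=\begin{pmatrix}AD\\ Q\end{pmatrix}$ satisfies $B^*B=G$, and its standard RIC of order $s$ is $\alpha_s$. Hence every principal submatrix of $G-I$ of order at most $s$ has operator norm at most $\alpha_s$.*

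*Proof.* We have $Q^*Q=Q$, so $B^*B=G$ and $\|Bv\|_2^2-\|v\|_2^2=\|ADv\|_2^2-\|Dv\|_2^2$. The last assertion follows because $G-I$ is symmetric. □

The main theorem rests on the following inequality, required for all $u\in\mathbb R^d$, $r\in\mathbb R^m$ and $|T|\le k$:
$$\|u\|_2\le a\|r\|_2+\frac b{\sqrt k}\big(\|u_{T^c}\|_1-\|u_T\|_1\big)+c\,\|Gu-D^*A^*r\|_{(s)}. \tag{2.1}$$
It is important that $u$ need not lie in the range of $D^*$. In the next two proofs we write
$$w=Gu-D^*A^*r,\qquad N=(\|u_{T^c}\|_1-\|u_T\|_1)/\sqrt k.$$

**Lemma 2.3.** *Let $t>1$, $s=\lceil tk\rceil$ and $\alpha_s\le\delta<\sqrt{(t-1)/t}$. Then $\rho=\delta/\sqrt{(t-1)(1-\delta^2)}$ is less than one, and (2.1) holds with*
$$a=\frac{\sqrt2}{(1-\rho)\sqrt{1-\delta}},\qquad b=\sqrt2\Big(\frac\rho{1-\rho}+\frac14\Big),\qquad c=\frac{\sqrt2}{(1-\rho)(1-\delta)}. \tag{2.2}$$

*Proof.* The inequality $\rho<1$ is equivalent to $t\delta^2<t-1$. We may assume that $u\ne0$ and that $T$ indexes $k$ entries of $u$ of largest magnitude, since this choice minimises $N$. Put
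$$\lambda=\frac{\|u_{T^c}\|_1}{(t-1)k},\qquad J=\{i\notin T:|u_i|>\lambda\},\qquad S=T\cup J.$$
Then $|J|\le(t-1)k$, $\|u_{S^c}\|_\infty\le\lambda$ and
$$\|u_{S^c}\|_1\le((t-1)k-|J|)\lambda\le(s-|S|)\lambda .$$
By Lemma 2.1, $u_{S^c}$ is a convex combination of $(s-|S|)$-sparse vectors $v_i$, supported in $S^c$, with
$$\|v_i\|_2\le\sqrt{\lambda\|u_{T^c}\|_1}=\frac{\|u_{T^c}\|_1}{\sqrt{(t-1)k}}=:\beta .$$

Let $X=\|u_S\|_2>0$ and define $\gamma\in[-\delta,\delta]$ by $\langle Gu_S,u_S\rangle=(1+\gamma)X^2$. By Lemma 2.2, the restriction of $(G-I)u_S$ to $S\cup\operatorname{supp}v_i$ has norm at most $\delta X$. Its component along $u_S$ has norm $|\gamma|X$, and $v_i\perp u_S$. Therefore
$$|\langle Gu_S,v_i\rangle|\le\sqrt{\delta^2-\gamma^2}\,X\beta.$$
Averaging over $i$ gives
$$\langle Gu,u_S\rangle\ge(1+\gamma)X^2-\sqrt{\delta^2-\gamma^2}\,X\beta. \tag{2.3}$$
Since $Q$ is positive semidefinite, $\|ADu_S\|_2^2\le(1+\gamma)X^2$. Hence
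$$\langle Gu,u_S\rangle=\langle r,ADu_S\rangle+\langle w,u_S\rangle\le\sqrt{1+\gamma}\,X\|r\|_2+X\|w\|_{(s)}. \tag{2.4}$$

The identity $\delta^2(1+\gamma)^2-(1-\delta^2)(\delta^2-\gamma^2)=(\gamma+\delta^2)^2$ shows that
$$\frac{\sqrt{\delta^2-\gamma^2}}{1+\gamma}\le\frac{\delta}{\sqrt{1-\delta^2}}.$$
Combine (2.3) with (2.4) and divide by $(1+\gamma)X$. With $H=\|u_T\|_2\le X$, we obtain
$$H\le\rho\,\frac{\|u_{T^c}\|_1}{\sqrt k}+E,\qquad E=\frac{\|r\|_2}{\sqrt{1-\delta}}+\frac{\|w\|_{(s)}}{1-\delta}.$$
Now $0\le\|u_{T^c}\|_1/\sqrt k\le H+N$, so $H\le(\rho N+E)/(1-\rho)$. Also,
$$\|u_{T^c}\|_2^2\le\|u_{T^c}\|_\infty\|u_{T^c}\|_1\le H(H+N),$$
and so $\|u\|_2^2\le2H^2+HN\le2(H+N/4)^2$. Both $H$ and $H+N$ are nonnegative, hence so is $H+N/4$. It follows that
$$\|u\|_2\le\sqrt2\Big(\frac{\rho N+E}{1-\rho}+\frac N4\Big),$$
which is (2.1). □

For low orders we use the theorem of Zhang and Li [19, Theorem 2], in the following form.

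**Lemma 2.4.** *Let $t<4/3$, let $tk\ge2$ be an integer and let $\delta<t/(4-t)$. There is $C=C(t,\delta)$ with the following property. If $\Phi$ has standard RIC of order $tk$ at most $\delta$ and $\|\Phi x-y\|_2\le\epsilon$, then every minimiser $\hat x$ of $\|v\|_1$ subject to $\|\Phi v-y\|_2\le\epsilon$ satisfies*
$$\|\hat x-x\|_2\le C\big(\epsilon+\sigma_k(x)/\sqrt k\big).$$

**Lemma 2.5.** *Let $t<4/3$, let $s=tk\ge2$ be an integer and let $\alpha_s\le\delta<t/(4-t)$. Then (2.1) holds with positive constants $a,b,c$ depending only on $t$ and $\delta$.*

*Proof.* Choose $\omega>1$ so that $\delta'=\omega^2(1+\delta)-1<t/(4-t)$, and let $C=C(t,\delta')$. Let $\Phi$ be obtained from $B$ by multiplying the columns outside $T$ by $\omega$. Both $B$ and $\Phi$ have RIC of order $s$ at most $\delta'$.

Apply Lemma 2.4 to $\Phi$ with signal $u_T$, data $Bu_T$ and $\epsilon=\|Bu\|_2$. The vector $-u_{T^c}/\omega$ is feasible, so
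$$\|u_T\|_1\le\|\hat x\|_1+\sqrt k\,\|\hat x-u_T\|_2\le\omega^{-1}\|u_{T^c}\|_1+C\sqrt k\,\|Bu\|_2 .$$
Rearranging,
$$(\omega-1)\|u\|_1/\sqrt k\le(\omega+1)N+2\omega C\|Bu\|_2.$$
Next apply Lemma 2.4 to $B$ with signal $u$, data $0$ and the same $\epsilon$. The minimiser is zero, so $\|u\|_2\le C(\|Bu\|_2+\|u\|_1/\sqrt k)$. The two estimates give positive $c_1,c_2$, depending only on $t$ and $\delta$, such that
$$M:=\|u\|_2+\|u\|_1/\sqrt k\le c_1\|Bu\|_2+c_2N. \tag{2.5}$$

Divide $u$ into blocks of $k$ entries in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $M$, so $\langle w,u\rangle\le\|w\|_{(k)}M$. Thus
$$\|Bu\|_2^2=\langle r,ADu\rangle+\langle w,u\rangle\le\|r\|_2\|Bu\|_2+\|w\|_{(k)}M.$$
This yields $\|Bu\|_2\le\|r\|_2+(\|w\|_{(k)}M)^{1/2}$, and hence
$$c_1\|Bu\|_2\le c_1\|r\|_2+\tfrac12M+\tfrac12c_1^2\|w\|_{(k)}.$$
Substitution in (2.5) gives $M\le2c_1\|r\|_2+2c_2N+c_1^2\|w\|_{(k)}$. Since $\|w\|_{(k)}\le\max\{1,t^{-1/2}\}\|w\|_{(s)}$, we have (2.1). □

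The last lemma is needed only for the probabilistic statements.

**Lemma 2.6.** *Let $0<L\le F$, and let $W$ have columns $w_i$ with $\sum_i\|w_i\|_2^2\le F$ and $\sum_{i\in J}\|w_i\|_2^2\le L$ whenever $|J|\le s$. If $\xi$ is a standard Gaussian vector, then*
$$\mathbb E\|W^*\xi\|_{(s)}^2\le2L\log(eF/L).$$

*Proof.* For $\tau\ge0$,
$$\|W^*\xi\|_{(s)}^2\le\tau L+\sum_i\big(\langle w_i,\xi\rangle^2-\tau\|w_i\|_2^2\big)_+ .$$
A standard normal variable $\zeta$ satisfies $\mathbb P(\zeta^2>v)\le e^{-v/2}$, so $\mathbb E(\zeta^2-\tau)_+\le2e^{-\tau/2}$. The expectation of the right-hand side is therefore at most $\tau L+2Fe^{-\tau/2}$. Take $\tau=2\log(F/L)$. □

## 3. Main results

With $a,b,c$ as in (2.1), consider the convex program
$$(x^\sharp,r^\sharp)\in\operatorname*{argmin}_{v\in\mathbb R^d,\ r\in\mathbb R^m}\Big\{a\|r\|_2+\frac b{\sqrt k}\|v\|_1+c\,\|D^*A^*(y-r)-Gv\|_{(s)}\Big\},\qquad f^\sharp=Dx^\sharp. \tag{3.1}$$
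Minimisers exist by coercivity. This is a second-order cone program of polynomial size, because $\|w\|_{(s)}\le\tau$ holds exactly when there are $\lambda,\mu_i\ge0$ with $w_i^2\le\tau(\lambda+\mu_i)$ and $s\lambda+\sum_i\mu_i\le\tau$.

**Theorem 3.1.** *Let $D\in\mathbb R^{n\times d}$ be a tight frame, let $s=\lceil tk\rceil$, and let $A$ satisfy $\alpha_s\le\delta$. Assume one of the following:*

- *(i) $t>1$ and $\delta<\sqrt{(t-1)/t}$, with $a,b,c$ given by (2.2);*
- *(ii) $t<4/3$, $tk\ge2$ is an integer and $\delta<t/(4-t)$, with $a,b,c$ given by Lemma 2.5.*

*Let $y=Af+z$, with $f$ and $z$ arbitrary. Then every output of (3.1) satisfies*
$$\|f^\sharp-f\|_2\le2\min\big\{a\|z\|_2,\ c\|D^*A^*z\|_{(s)}\big\}+2\inf_{Dx=f}\Big\{b\,\frac{\sigma_k(x)}{\sqrt k}+c\,\|x-D^*f\|_{(s)}\Big\}. \tag{3.2}$$
*With $f_k=D(D^*f)_{[k]}$, it also satisfies*
$$\|f^\sharp-f\|_2\le2a\|z+A(f-f_k)\|_2+(1+2c)\|D^*f-(D^*f)_{[k]}\|_2. \tag{3.3}$$
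*Moreover, if $\|z\|_2\le\epsilon$, then every solution of (1.1) satisfies*
$$\|\hat f-f\|_2\le2a\epsilon+2b\,\frac{\sigma_k(D^*f)}{\sqrt k}. \tag{3.4}$$

*Proof.* Inequality (2.1) holds by Lemma 2.3 or Lemma 2.5. For $x,u\in\mathbb R^d$ and $T=\operatorname{supp}x_{[k]}$, the triangle inequality on $T$ and on $T^c$ gives
$$\|u_{T^c}\|_1-\|u_T\|_1\le\|x+u\|_1-\|x\|_1+2\sigma_k(x). \tag{3.5}$$

Let $\Psi(v,r)$ be the objective in (3.1), and put
$$R(v,r)=D^*A^*(y-r)-Gv=D^*A^*(y-ADv-r)-Qv .$$
Fix any $x\in\mathbb R^d$ and $r\in\mathbb R^m$, and set $u=x^\sharp-x$. Then
$$Gu-D^*A^*(r-r^\sharp)=R(x,r)-R(x^\sharp,r^\sharp).$$
Apply (2.1) to $u$ and $r-r^\sharp$. By (3.5) and the triangle inequality,
$$\|u\|_2\le\Psi(x^\sharp,r^\sharp)+a\|r\|_2+c\|R(x,r)\|_{(s)}+\frac b{\sqrt k}\big(2\sigma_k(x)-\|x\|_1\big).$$
Since $\Psi(x^\sharp,r^\sharp)\le\Psi(x,r)$, we conclude that
$$\|f^\sharp-Dx\|_2\le\|x^\sharp-x\|_2\le2a\|r\|_2+2b\,\frac{\sigma_k(x)}{\sqrt k}+2c\|R(x,r)\|_{(s)}. \tag{3.6}$$

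If $Dx=f$, then $R(x,z)=D^*f-x$ and $R(x,0)=D^*A^*z+D^*f-x$. These two choices of $r$ prove (3.2).

Next take $x=(D^*f)_{[k]}$ and $r=y-Af_k$. Then $\sigma_k(x)=0$, $R(x,r)=Q(D^*f-x)$ and $f-Dx=D(D^*f-x)$. As $Q$ and $D$ are contractions, (3.6) gives (3.3).

Finally, put $x=D^*f$, $u=D^*(\hat f-f)$ and $r=A(\hat f-f)$. Then $Gu=D^*A^*r$, $\|r\|_2\le2\epsilon$, $\|x+u\|_1\le\|x\|_1$ and $\|u\|_2=\|\hat f-f\|_2$. Now (2.1) and (3.5) give (3.4). □

In the two corollaries we take $t=2$ and $\delta=1/2$. Then $a=3+\sqrt3$, $b<2.29$ and $c=\sqrt2\,a$. The letters $C$ and $c_0$ denote positive absolute constants.

**Corollary 3.2.** *Let $L$ be the larger of $1$ and the sum of the $2k$ largest numbers $\|g_i\|_2^2$, so that $L\le\min\{2k,n\}$. Let $A$ have independent $N(0,1/m)$ entries, where*
$$m\ge CL\log(en/L).$$
*Then $\alpha_{2k}\le1/2$ with probability at least $1-2e^{-c_0m}$. For each fixed $f$, with probability at least $1-3e^{-c_0m}$, we have for all $z$*
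$$\|f^\sharp-f\|_2\le10\|z\|_2+34\,\|D^*f-(D^*f)_{[k]}\|_2. \tag{3.7}$$

*Proof.* We use the matrix deviation inequality [11]. For a symmetric subset $\mathcal K$ of the Euclidean unit ball, it states that
$$\sup_{h\in\mathcal K}\big|\|Ah\|_2-\|h\|_2\big|\le\frac{C'}{\sqrt m}\Big(\mathbb E\sup_{h\in\mathcal K}\langle\xi,h\rangle+\tau\Big)$$
with probability at least $1-2e^{-\tau^2}$, where $\xi$ is standard Gaussian and $C'$ is absolute.

Take $\mathcal K=\{Dv:v\in\Sigma_{2k},\ \|v\|_2\le1\}$. The expectation is then $\mathbb E\|D^*\xi\|_{(2k)}$. Since $\sum_i\|g_i\|_2^2=n$, Lemma 2.6 bounds it by $(2L\log(en/L))^{1/2}$. With $\tau^2=c_0m$ and suitable constants, the supremum on the left is at most $1/5$. Hence $\alpha_{2k}\le11/25$.

For fixed $f$, Gaussian concentration gives $\|A(f-f_k)\|_2\le2\|f-f_k\|_2$ with probability at least $1-e^{-m/2}$. Also, $\|f-f_k\|_2\le\|D^*f-(D^*f)_{[k]}\|_2$. So (3.3) implies (3.7), because $2a<10$ and $1+2c+4a<34$. □

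Estimate (3.7) is instance optimality in probability, in the sense of Cohen, Dahmen and DeVore [7], for an arbitrary tight frame.

**Corollary 3.3.** *Let $\phi$ be a random vector in $\mathbb R^n$ with $\mathbb E\phi\phi^*=I$ and $\max_i|\langle\phi,g_i\rangle|\le K$ almost surely, where $K^2k\ge1$. Let the rows of $\sqrt m\,A$ be independent copies of $\phi^*$. If $0<p<1$ and*
$$m\ge CK^2k\,\log^2(eK^2k)\,\log(2kn/p),$$
*then $\alpha_{2k}\le1/2$ with probability at least $1-p$. On this event, (3.2)–(3.4) hold for all signals.*

*Proof.* We use the following case of [4, Theorem 1.1]. Suppose that a random vector $X\in\mathbb R^N$ satisfies $\|X\|_\infty\le K$ and $\mathbb EXX^*\preceq I$, and that
$$m\ge C'K^2k\big(\log^2(eK^2k)\log(eN)+\log(4/p)\big).$$
Then, with probability at least $1-p/2$, independent copies $X_1,\dots,X_m$ satisfy
$$\Big|\frac1m\sum_j\langle X_j,v\rangle^2-\mathbb E\langle X,v\rangle^2\Big|\le\frac14\quad\text{for all }v\in\Sigma_{2k}\text{ with }\|v\|_2\le1 .$$

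Put $\tau=p/(1600kn)$ and $J=\{i:\|g_i\|_2^2>\tau\}$, so that $|J|\le1600kn^2/p$. If $J$ is nonempty, apply this result to $X=(\langle\phi,g_i\rangle)_{i\in J}$. Since $\mathbb E\|A\|_F^2=n$, Markov's inequality also gives $\|A\|^2\le2n/p$ with probability at least $1-p/2$.

Suppose that both events occur, and let $v\in\Sigma_{2k}$ be a unit vector. Then
$$\big|\|ADv_J\|_2^2-\|Dv_J\|_2^2\big|\le1/4,\qquad\|Dv_{J^c}\|_2^2\le2k\tau .$$
Thus $\|ADv_J\|_2\le\sqrt5/2$, while $\|Dv_{J^c}\|_2$ and $\|ADv_{J^c}\|_2$ are at most $1/20$. Expanding the squares,
$$\big|\|ADv\|_2^2-\|Dv\|_2^2\big|\le\frac14+\frac1{20}\Big(\sqrt5+\frac1{20}\Big)+\frac1{20}\Big(2+\frac1{20}\Big)<\frac12 .\qquad\square$$

We next show that the change of program is necessary.

**Proposition 3.4.** *Let $n=d-1$, and let $D$ be a tight frame with $D^*D=I-\mathbf 1\mathbf 1^*/d$, where $\mathbf 1=(1,\dots,1)^*$. Let $A$ be any $m\times n$ matrix with $d\ge2(m+2)$, and put $f=g_1$ and $y=Af$. For every $\epsilon\ge0$, program (1.1) has a solution with*
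$$\|\hat f-f\|_2\ge\frac1{2\sqrt{m+2}}.$$
*If $A$ satisfies the hypotheses of Theorem 3.1, then every output of (3.1) satisfies*
$$\|f^\sharp-f\|_2\le\frac{2c\sqrt s}d .$$

*Proof.* Let $f_0$ solve (1.1). Minimise $\|v\|_1$ subject to the $m+1$ equations $ADv=Af_0$ and $\mathbf 1^*v=0$. This linear program has a solution $v$ with at most $m+1$ nonzero entries. Since $D^*Dv=v$ and $D^*f_0$ is feasible, $\hat f=Dv$ also solves (1.1).

We have $D^*f=e_1-\mathbf 1/d$. On $S=\{1\}\cup\operatorname{supp}v$, the entries of $D^*f-v$ sum to $1-|S|/d\ge1/2$. As $|S|\le m+2$ and $\|\hat f-f\|_2=\|v-D^*f\|_2$, the Cauchy–Schwarz inequality gives the first claim. For the second, take $x=e_1$ in (3.2). □

In this example $\|D^*f-(D^*f)_{[k]}\|_2\le d^{-1/2}$. Fix $k$, take $A$ Gaussian with $m$ of order $\log d$, and let $d\to\infty$. It follows that neither (3.2) nor (3.7) holds for all solutions of (1.1) with constants independent of $d$.

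Our last result shows that the term $\|x-D^*f\|_{(s)}$ is unavoidable.

**Proposition 3.5.** *Let $k,s\ge1$ and $0<\delta,\eta<1$. There are a tight frame $D$, a matrix $A$ and vectors $x,x'\in\Sigma_k$ such that*
$$ADx=ADx',\qquad\|Dx-Dx'\|_2=\eta,\qquad\|Qx\|_2,\ \|Qx'\|_2\le1/2,$$
*and which have the following properties:*

- *if $\eta^2<\delta$, then $\alpha_s\le\delta$;*
- *if $s<2k$ and $\eta^2<\delta(2k-s)/s$, then $\delta_s\le\delta$.*

*Every decoder therefore has error at least $\eta\|Qv\|_{(s)}$ on the noiseless signal $Dv$, for some $v\in\{x,x'\}$.*

*Proof.* Let $d=2k+M$. Let $p$ and $q$ be the unit vectors with equal positive entries on the first $2k$ and the last $M$ coordinates, respectively. Put
$$h=\eta p+\sqrt{1-\eta^2}\,q,\qquad w=\sqrt{1-\eta^2}\,p-\eta q .$$
Let the rows of $D$ be an orthonormal basis of $w^\perp$, and let the rows of $A$ be an orthonormal basis of $(Dh)^\perp$. Then
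$$Q=ww^*,\qquad\|Dv\|_2^2-\|ADv\|_2^2=\langle v,h\rangle^2.$$

Write $p=x-x'$, where $x$ and $x'$ have disjoint supports of size $k$. Since $Dp=\eta Dh$ and $|\langle x,w\rangle|=|\langle x',w\rangle|\le1/2$, the three displayed relations of the statement hold.

For a unit vector $v\in\Sigma_s$, we have $\langle v,p\rangle^2\le\min\{1,s/(2k)\}$ and $\langle v,q\rangle^2\le s/M$. Hence $\limsup_{M\to\infty}\alpha_s\le\eta^2$. If $s<2k$, then $\|Dv\|_2^2=1-\langle v,w\rangle^2$ also gives
$$\limsup_{M\to\infty}\delta_s\le\frac{\eta^2s}{2k-s}.$$
Take $M$ large. Finally, a decoder receives the same data for $Dx$ and $Dx'$, so it errs by at least $\eta/2$ on one of them. □

**Remark 3.6.**

(a) Theorem 3.1 contains [16, Theorem 3.1]. Put $\delta_*=\sqrt{(t-1)/t}$ and $\nu=\delta/(t(\delta_*-\delta))$. The coefficients of $\epsilon$ and $\sigma_k(D^*f)/\sqrt k$ in [16] are
$$\frac{2\sqrt{2(1+\delta)}}{1-\delta/\delta_*}\qquad\text{and}\qquad2\sqrt2\big(\nu+\sqrt{\nu/2}\big)+2 .$$
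Our coefficient $2a$ has the same numerator, with denominator $\sqrt{1-\delta^2}-\delta/\sqrt{t-1}$. This concave function of $\delta$ equals $1$ at $0$ and vanishes at $\delta_*$, so it is at least $1-\delta/\delta_*$. For $\mu=\rho/(1-\rho)$ we have
$$\frac{\mu^2}{1+2\mu}=\frac{\rho^2}{1-\rho^2}=\frac{\nu\delta}{\delta+\delta_*}\le\frac\nu2 .$$
Hence $\mu\le\nu+\sqrt{\nu/2}$, and $2b=2\sqrt2\mu+1/\sqrt2$ is smaller than the second coefficient. At $t=2$ and $\delta=1/2$, the coefficients fall from about $11.83$ and $7.61$ to about $9.46$ and $4.57$.

(b) The passage from (3.3) to (3.5) in [16] applies $\|Dv\|_2\le\|v\|_2$ inside a term with a negative sign. Our proof does not use that step, and it confirms the statement of that theorem.

(c) Suppose that $z\sim N(0,\sigma^2I)$ and $s\le d$. Since $\|Ag_i\|_2^2\le2$, Lemma 2.6 gives
$$\mathbb E\|D^*A^*z\|_{(s)}^2\le4\sigma^2s\log(ed/s).$$
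For fixed $t$ and $\delta$, the noise term in (3.2) is thus of order at most $\sigma\sqrt{k\log(ed/k)}$, and $\sigma$ need not be known. The corresponding terms are of order $\sigma\sqrt m$ in [16] and $\sigma\sqrt{k\log d}$ in [12].

(d) We have not raised the numerical thresholds, and the constants in case (ii) are not explicit. Proposition 3.5 covers every order under the hypothesis on $\alpha_s$, but only $s<2k$ under the D-RIP. When $\delta_{2k}<1$, exhaustive search recovers every $Dx$ with $x\in\Sigma_k$ from exact data, and we make no optimality claim for efficient decoders in that case.
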